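\documentclass[submission,copyright,creativecommons]{eptcs}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\providecommand{\event}{}
\newcommand{\ot}{\operatorname{ot}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{The Length of Splitting Sequences for Hybrid ASP Programs\\ with Monotone Time-Invariant Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{The Length of Splitting Sequences for Hybrid ASP Programs}
\def\authorrunning{}
\maketitle

\begin{abstract}
Brik used a splitting sequence to construct the answer sets of a Hybrid ASP
program in $\omega$ stages, assuming that every advancing rule moves time
forward by a fixed step. This paper determines the cost of replacing that step
by a finite set $G$ of monotone, time-invariant laws for advancing time, starting
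from time $0$. The construction then takes $\lambda(G)$ stages, for a countable
ordinal $\lambda(G)$, and for every $G$ there is a finite program that has no
deterministic rewriting with fewer stages. If the laws are semialgebraic,
analytic, convex or concave, then $\lambda(G)$ is either $\omega$ or at least
$\varepsilon_0$. If they are strictly increasing, then $\lambda(G)$ is exactly
$\omega$ or the Veblen ordinal $\varphi_\kappa(0)$, according to an integer
$\kappa$ that can be read off the laws. With no further assumption, the values
of $\lambda(G)$ are exactly the ordinals $\omega^{\omega^\alpha}$ with
$\alpha<\varphi_\omega(0)$.
\end{abstract}

\bigskip Hybrid Answer Set Programming (Hybrid ASP) \cite{BR11} lets the rules
of a logic program call outside algorithms that create new states at later
times. Brik \cite{Brik20} adapted the splitting sets and splitting sequences of
Lifschitz and Turner \cite{LT94} to this setting, and applied them to an
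algorithm that builds answer sets one time point after another. The splitting
sequences of \cite{Brik20} may have any ordinal length, but the algorithm uses
only length $\omega$. It is restricted to programs in which every advancing rule
adds a fixed $\Delta t$ to the latest time among its arguments. This excludes,
for instance, a rule that jumps to the moment at which several processes,
started at different times, finish a common job.

We keep two properties of the fixed step. Delaying an argument never makes the
result earlier, and delaying all the arguments by $c$ delays the result by $c$.
A function $g:\R^n\to\R$ with these properties and with $g(0,\ldots,0)>0$ will
be called a \emph{law}. The times that a finite set $G$ of laws generates from
$0$ are well ordered, with an order type $\lambda(G)$. For programs that start
at time $0$ and advance time by laws from $G$, Brik's algorithm extends to a
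recursion with $\lambda(G)$ stages (Theorem 4). For some finite programs this
number cannot be reduced, even by a deterministic rewriting with new atoms,
rules and times (Theorem 5). The main results concern the value of $\lambda(G)$.

\begin{itemize}
\item \emph{The Index Theorem} (Theorem 1). Let $\kappa$ be the largest number
of arguments of a law in $G$ that can equal its result while no argument exceeds
it. If $\kappa=0$ then $\lambda(G)=\omega$. Otherwise
$\lambda(G)\leq\varphi_\kappa(0)$, with equality if the laws are strictly
increasing.

\item \emph{The Gap Theorem} (Theorem 2). If every law in $G$ is semialgebraic,
real analytic, convex or concave, then $\lambda(G)$ is $\omega$ or an
$\varepsilon$-number. So for such laws, once $\omega$ stages are not enough, at
least $\varepsilon_0$ are needed.

\item \emph{The Spectrum Theorem} (Theorem 3). For arbitrary laws, the values of
$\lambda(G)$ are exactly the ordinals $\omega^{\omega^\alpha}$ with
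$\alpha<\varphi_\omega(0)$. In particular, the additional hypotheses in the
first two theorems cannot be dropped.
\end{itemize}

The closest earlier work is on Erickson's \emph{fusible numbers}, which are the
times generated by the law $(x_1+x_2+1)/2$. Their order type is $\varepsilon_0$.
The lower bound is due to Xu \cite{Xu12}, and the upper bound to Erickson,
Nivasch and Xu \cite{ENX22}. Bufetov, Nivasch and Pakhomov \cite{BNP} proved
that $(x_1+\cdots+x_n+1)/n$ generates order type $\varphi_{n-1}(0)$, and that no
monotone linear function of $n\geq2$ arguments generates more. Their upper bound
argument also applies to a single law of $n$ arguments. They further constructed
continuous monotone functions that generate much larger order types. Nivasch and
Shiboli \cite{NS23} study generalizations of the recursively defined functions
used in this work. The lower bounds in \cite{Xu12,ENX22,BNP} concern particular
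functions, whereas those in Theorems 1 and 2 hold for every set of laws in the
stated classes. For the upper bound in Theorem 1 we borrow from \cite{BNP} the
idea of counting fixed points of functions obtained by freezing some arguments.
Theorem 5 follows the idea of Blair, Marek and Schlipf \cite{BMS95} that a
transfinite stratification lets a program climb a definability hierarchy.

Section 1 recalls the background. Section 2 proves the Index Theorem and the Gap
Theorem, and Section 3 proves the Spectrum Theorem. Section 4 applies them to
answer sets, and Section 5 concludes.

\section{Review of Hybrid ASP and of Well-Ordered Sets of Reals}

We follow the definitions of \cite{Brik20}. A program has a set $Lit$ of
literals and a set $S$ of \emph{generalized positions}, or positions for short.
Each $\bp\in S$ has a real \emph{time} $t(\bp)$. A \emph{block} $B$ consists of
a finite set $B^+$ of literals and a finite set $B^-$ of literals preceded by
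$not$. Both may be empty. \emph{Advancing rules} and \emph{stationary rules}
have the respective forms
\[
a:-\;B_1;\ldots;B_n:A,O\qquad\text{and}\qquad a:-\;B_1;\ldots;B_n:H,O.
\]
The \emph{constraint set} $O$ consists of tuples $(\bp_1,\ldots,\bp_n)$, and for
both kinds of rules we require $t(\bp_1)<\cdots<t(\bp_n)$. The \emph{advancing
algorithm} $A$ maps such a tuple to a set of positions later than $\bp_n$. The
\emph{boolean algorithm} $H$ maps it to a truth value. Both are arbitrary
functions.

An \emph{instance} of an advancing rule is a tuple in $O$ together with a
\emph{target} $\bq\in A(\bp_1,\ldots,\bp_n)$. An instance of a stationary rule
is a tuple in $O$ on which $H$ is true, and its target is $\bq=\bp_n$.

Fix an \emph{initial condition} $J\subseteq S$. For $M\subseteq Lit\times S$ let
\[
M(\bp)\equiv\{a:(a,\bp)\in M\},\qquad
GP_J(M)\equiv J\cup\{\bp:M(\bp)\neq\emptyset\}.
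\]
Let $M^*$ be the least set $N$ that contains $(a,\bq)$ whenever a rule with head
$a$ has an instance with target $\bq\in GP_J(M)$ such that, for all $i$,
\[
\bp_i\in GP_J(N),\qquad B_i^+\subseteq N(\bp_i),\qquad
B_i^-\cap M(\bp_i)=\emptyset.
\]
That is, $M^*$ is the set derived by the reduct of the program over $M$ and $J$.
The set $M$ is an \emph{answer set} with initial condition $J$ if $M=M^*$ and no
$M(\bp)$ contains complementary literals.

A set $U\subseteq Lit\times S$ is a \emph{splitting set} if the following holds
for each rule and each tuple in its constraint set. Let
$\bq\in A(\bp_1,\ldots,\bp_n)$ if the rule is advancing, and $\bq=\bp_n$ if it
is stationary. If $(a,\bq)\in U$, then $B_i^+\cup B_i^-\subseteq U(\bp_i)$ and
$\bp_i\in GP_J(U)$ for all $i$. A \emph{splitting sequence} of length $\mu$ is
an increasing sequence $\langle U_\alpha\rangle_{\alpha<\mu}$ of splitting sets
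that is continuous at limit ordinals and has union $Lit\times S$. Its
\emph{layers} are $U_0$ and the sets $U_{\alpha+1}\setminus U_\alpha$.

\bigskip We next recall some facts about ordinals. The order type of a
well-ordered set $X$ is written $\ot(X)$. The Veblen functions are defined by
$\varphi_0(\alpha)=\omega^\alpha$, with $\varphi_{k+1}$ enumerating the fixed
points of $\varphi_k$. They are strictly increasing and continuous. The values
of $\varphi_1$ are the \emph{$\varepsilon$-numbers}, the least of which is
$\varepsilon_0$. We put $\varphi_\omega(0)=\sup_k\varphi_k(0)$.

Tuples of reals are compared coordinatewise, and \emph{monotone} means
nondecreasing. The set \emph{generated} from a real $a$ by a set $G$ of monotone
functions is the least set that contains $a$, and contains $g(x)$ whenever
$g\in G$, $x$ is a tuple of its elements and $g(x)>\max x$. The following is due
to Friedman; see \cite[Proposition 2.1]{BNP}.

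\medskip\textbf{Fact A.} \emph{The set generated from a real by finitely many
monotone functions is well ordered.}

\medskip By de Jongh and Parikh \cite{dJP77}, the maximal order type of a
disjoint union or a product of well partial orders is the natural sum or natural
product of their maximal order types. The ordinals below
$\omega^{\omega^\alpha}$ are closed under both operations. Choosing one preimage
for each value therefore gives the following.

\medskip\textbf{Fact B.} \emph{Let $Y\subseteq\R$ be well ordered with
$\ot(Y)<\omega^{\omega^\alpha}$. Take finitely many monotone real functions,
each defined on a subset of a finite power of $Y$. Then the union of their
ranges is well ordered, with order type less than $\omega^{\omega^\alpha}$.}

\section{The Index Theorem and the Gap Theorem}

For a tuple $x$ and a real $c$, the tuple $x+c$ is obtained by adding $c$ to
every coordinate. A \emph{law} is a monotone function $g:\R^n\to\R$ such that
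\[
g(x+c)=g(x)+c\quad\text{for all }x\text{ and }c,\qquad g(0,\ldots,0)>0.
\]
Throughout, $G$ is a finite nonempty set of laws, possibly of different arities.
Let $T(G)$ be the set generated from $0$ by $G$, and let
$\lambda(G)\equiv\ot(T(G))$. A \emph{step} is a law $g\in G$ together with a
tuple $x$ over $T(G)$ such that $g(x)>\max x$. Its \emph{result} is $g(x)$.

A \emph{section} of $g$ is a function $h(s)$ obtained by putting the variable
$s$ in a nonempty set of argument places and constants in the other places. We
will use three simple properties.

\begin{itemize}
\item[(L1)] Laws are continuous. Indeed, $x-c\leq x'\leq x+c$ implies
$|g(x')-g(x)|\leq c$.

\item[(L2)] For every section $h$, the function $h(s)-s$ is nonincreasing. For
example, $g(s,\ldots,s,y)-s=g(0,\ldots,0,y-s)$.

\item[(L3)] $T(G)$ is closed under addition. Indeed, for $c\in T(G)$ the set
$\{t\in T(G):t+c\in T(G)\}$ contains $0$ and is closed under steps. Since
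$g(0,\ldots,0)>0$, it follows that $T(G)$ is unbounded.
\end{itemize}

A \emph{lag vector} of $g$ is a tuple $u\geq0$ with $g(-u)=0$. That is, the lag
vectors are the tuples $(g(x)-x_1,\ldots,g(x)-x_n)$ with $g(x)\geq\max x$. The
\emph{index} of $g$ is the largest number of zero coordinates in a lag vector.
It is at most $n-1$. The law is \emph{strict} if distinct lag vectors are
incomparable, or equivalently if
\begin{equation}
x\leq x'\ \text{ and }\ g(x)=g(x')\geq\max x'\quad\text{imply}\quad x=x'.
\label{strict}
\end{equation}
A law that is strictly increasing in each argument is strict.

A law is \emph{regular} if, for every section $h$ and every real $z$, the
function $h$ is constant or strictly increasing on some interval $(a,z)$.
Semialgebraic, real analytic, convex and concave laws are regular, because
nondecreasing functions of one variable in each of these classes have this
property. This covers every law built from maxima, minima, weighted averages and
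added constants.

\bigskip\textbf{Theorem 1.} \emph{(The Index Theorem). Let $\kappa$ be the
largest index of a law in $G$. If $\kappa=0$ then $\lambda(G)=\omega$. If
$\kappa\geq1$ then $\lambda(G)\leq\varphi_\kappa(0)$, and equality holds if $G$
contains a strict law of index $\kappa$.}

\bigskip\textbf{Theorem 2.} \emph{(The Gap Theorem). If every law in $G$ is
regular, then $\lambda(G)$ is $\omega$ or an $\varepsilon$-number.}

\bigskip Brik's law $x+\Delta t$ has index $0$. The law $(x_1+\cdots+x_n+1)/n$
is strict and has index $n-1$, so Theorem 1 contains the values found for it in
\cite{ENX22,BNP}.

For a nonlinear example, suppose that $n$ sources are switched on at times
$x_1,\ldots,x_n$. By time $t\geq x_i$, source $i$ has delivered the amount
$c_i(1-e^{x_i-t})$, where $c_i>0$ and $\sum c_i>1$. Let $g(x)$ be the time at
which the total reaches $1$. This is a law, and its lag vectors are the
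$u\geq0$ with $\sum c_i(1-e^{-u_i})=1$. So $g$ is strict, and its index is
$n-m$, where $m$ is the least number of the $c_i$ whose sum exceeds $1$. For
three sources with the same capacity $c$ we get
\[
\lambda(\{g\})=\left\{
\begin{array}{ll}
\omega & \text{if }1/3<c\leq1/2,\\
\varepsilon_0 & \text{if }1/2<c\leq1,\\
\varphi_2(0) & \text{if }c>1.
\end{array}\right.
\]

\bigskip We begin with the lower bounds. In the next three lemmas $T$ is an
arbitrary well-ordered set of reals. Call $z\in\R\cup\{\infty\}$ a \emph{limit}
of $T$ if $T\cap(a,z)\neq\emptyset$ for all $a<z$. For a limit $z$ define
\[
\tau(z)\equiv\min_{a<z}\ \ot(T\cap(a,z)).
\]
This ordinal is infinite and is isomorphic to each of its nonempty final
segments, so it is a value of $\varphi_0$. If $a$ attains the minimum, then
\begin{equation}
\tau(w)<\tau(z)\quad\text{for every limit }w\in(a,z),\label{near}
\end{equation}
because $T\cap(a,w)$ is a proper initial segment of $T\cap(a,z)$.

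A bounded interval $[a,z)$ that meets $T$ is a \emph{trap} if there is a
continuous strictly increasing $h:[a,z)\to[a,z)$ such that $h(s)>s$ for all $s$
and $h(T\cap[a,z))\subseteq T$. The first lemma says that (\ref{near}) holds on
the whole of a trap.

\bigskip\textbf{Lemma 1.} \emph{If $[a,z)$ is a trap, then $z$ is a limit, and
$\tau(w)<\tau(z)$ for every limit $w\in(a,z)$.}

\medskip\emph{Proof.} For $s\in[a,z)$ the iterates $h^j(s)$ increase. They
converge to $z$, since $h$ has no fixed point. Taking $s\in T$ shows that $z$ is
a limit. Let $w\in(a,z)$ be a limit. The map $h$ embeds the part of $T$ just
below $w$ into the part of $T$ just below $h(w)$. So $h(w)$ is a limit and
$\tau(h(w))\geq\tau(w)$. For large $j$, (\ref{near}) now gives
$\tau(w)\leq\tau(h^j(w))<\tau(z)$. $\square$

\bigskip\textbf{Lemma 2.} \emph{Let $z\leq\infty$ be a limit and let $a<z$.
Suppose that to each $x\in T\cap[a,z)$ there is assigned a limit
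$f(x)\in(x,z)$, so that $\tau(f(x))$ is a value of $\varphi_k$ and is strictly
increasing in $x$. Then $\tau(z)$ is a value of $\varphi_{k+1}$.}

\medskip\emph{Proof.} Increase $a$ so that $\ot(T\cap(a,z))=\tau(z)$, and
enumerate this set as $\langle x_\xi\rangle_{\xi<\tau(z)}$. Induction on $\xi$
gives $\varphi_k(\xi)\leq\tau(f(x_\xi))$, and (\ref{near}) gives
$\tau(f(x_\xi))<\tau(z)$. Since $\tau(z)$ is a limit ordinal and $\varphi_k$ is
continuous, $\varphi_k(\tau(z))\leq\tau(z)$. So $\tau(z)$ is a fixed point of
$\varphi_k$. $\square$

\bigskip For a law $g$ of arity $n$ and $y\in\R^{n-k}$, write $h_y(s)$ for
$g(s,\ldots,s,y)$ with $k$ copies of $s$. The next lemma shows that each of
these copies contributes one level of the Veblen hierarchy.

\bigskip\textbf{Lemma 3.} \emph{Let $g$ be a strict law of arity $n$, let
$1\leq k<n$, and let $y\in\R^{n-k}$, $a\in T$ and $z\in\R$ satisfy
$\max y\leq a<z=h_y(z)$. Suppose that $g(v,y)\in T$ whenever
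$v\in(T\cap[a,z))^k$ and $g(v,y)>\max v$. Then $[a,z)$ is a trap, with $h_y$ as
its map, and $\tau(z)$ is a value of $\varphi_{k-1}$.}

\medskip\emph{Proof.} By (L2), $h_y(s)\geq s$ on $[a,z]$. So by (\ref{strict}),
$h_y$ is strictly increasing there. Suppose that $h_y(s)=s$ for some
$s\in[a,z)$. Shifting by $z-s$ gives
\[
g(z,\ldots,z,y+(z-s))=z=g(z,\ldots,z,y),
\]
contrary to (\ref{strict}). Hence $s<h_y(s)<z$ on $[a,z)$, and $[a,z)$ is a
trap.

We prove the last assertion by induction on $k$. It holds for $k=1$, since every
$\tau(z)$ is a value of $\varphi_0$. Let $k\geq2$ and $x\in T\cap[a,z)$. The
section $h_{(x,y)}$ has $k-1$ copies of $s$. We have $h_{(x,y)}(x)=h_y(x)>x$.
We also have $h_{(x,y)}(z)<z$, by monotonicity and (\ref{strict}). So
$h_{(x,y)}$ has a fixed point $f(x)\in(x,z)$. The hypotheses of the lemma hold
with $k-1$, $(x,y)$, $x$, $f(x)$ in place of $k$, $y$, $a$, $z$. Therefore
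$[x,f(x))$ is a trap, $\tau(f(x))$ is a value of $\varphi_{k-2}$, and
\begin{equation}
h_y(x)=h_{(x,y)}(x)<f(x).\label{reach}
\end{equation}

The function $f$ is strictly increasing. Otherwise there are $x<x'$ with
$w\equiv f(x')\leq f(x)$. Then (L2) and monotonicity give
$w\leq h_{(x,y)}(w)\leq h_{(x',y)}(w)=w$, contrary to (\ref{strict}).

Now let $x<x'$ be elements of $T\cap[a,z)$. If $x'\leq h_y(x)$, then
$x'<f(x)<f(x')$ by (\ref{reach}), and Lemma 1 for the trap $[x',f(x'))$ gives
$\tau(f(x))<\tau(f(x'))$. In general, take the largest $j$ with $h_y^j(x)<x'$,
and apply this to consecutive terms of $x,h_y(x),\ldots,h_y^j(x),x'$. So
$\tau(f(x))$ is strictly increasing in $x$, and Lemma 2 finishes the induction.
$\square$

\bigskip For the rest of this section $T=T(G)$. By (L3), every nonempty final
segment of $T$ contains a translate of $T$, so $\lambda(G)=\tau(\infty)$.
Translating a trap gains one more level.

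\bigskip\textbf{Lemma 4.} \emph{Let $a<z<\infty$. Suppose that for every
$x\in T$ the interval $[a+x,z+x)$ is a trap and $\tau(z+x)$ is a value of
$\varphi_k$. Then $\lambda(G)$ is a value of $\varphi_{k+1}$.}

\medskip\emph{Proof.} Put $\delta=z-a$. If $x<x'<x+\delta$ with $x,x'\in T$,
then $z+x\in(a+x',z+x')$. So $\tau(z+x)<\tau(z+x')$ by Lemma 1.

Since $z$ is a limit, $z>0$ and there are $t,t'\in T$ with $0<t<t'<t+\delta$. By
(L3), $T$ contains $mt+i(t'-t)$ for all integers $0\leq i\leq m$. For all large
$m$ we have $mt'\geq(m+1)t$. Hence any two sufficiently large elements of $T$
are joined by a finite increasing chain in $T$ with differences less than
$\delta$. So $\tau(z+x)$ is strictly increasing on a final segment of $T$. Apply
Lemma 2 to the limit $\infty$ and the function $f(x)=z+x$. $\square$

\bigskip\emph{Proof of Theorem 1.} We first prove the lower bound. Let $g\in G$
be strict with index $\kappa\geq1$. Permuting arguments does not change $T$, so
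assume that a lag vector $u$ vanishes in the first $\kappa$ places. The function
$s\mapsto g(0,\ldots,0,-s,\ldots,-s)$, with $\kappa$ zeros, is positive at $0$
and is at most $0$ at $\max u$. Let $z>0$ be a zero of it. For every $x\in T$,
\[
g(z+x,\ldots,z+x,x,\ldots,x)=z+x.
\]
Lemma 3, with $y=(x,\ldots,x)$ and $a=x$, shows that $[x,z+x)$ is a trap and
that $\tau(z+x)$ is a value of $\varphi_{\kappa-1}$. By Lemma 4,
$\lambda(G)\geq\varphi_\kappa(0)$.

We now prove the upper bound, for arbitrary laws. The closure $C$ of $T$ is also
well ordered. Enumerate it as $\langle c_\xi\rangle_{\xi<\ot(C)}$. This
enumeration is continuous, and each $c_{\xi+1}$ is isolated in $C$ and so
belongs to $T$. Let $\Omega_0$ be the class of ordinals $\omega^{\omega^\alpha}$,
and for $k\geq1$ let $\Omega_k$ be the range of $\varphi_k$. Then
$\Omega_{k+1}\subseteq\Omega_k$. If $\xi\in\Omega_{k+1}$, then $\Omega_k\cap\xi$
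is cofinal in $\xi$, and each of its nonempty final segments has order type
$\xi$. We prove the following by induction on $k$.

\medskip\emph{Claim. If $\xi\in\Omega_k$, $\xi<\ot(C)$ and $a<c_\xi$, then some
step with result less than $c_\xi$ has at least $k+1$ arguments greater than
$a$.}

\medskip Put $z=c_\xi$ and $Y=C\cap[0,a]$. Since $\xi$ is a limit ordinal,
$\ot(Y)<\xi$. If the claim fails for $k=0$, then every element of $T\cap(0,z)$
is the value of a law in $G$ on a tuple over $Y$. By Fact B this set has order
type less than $\xi$. But it contains $c_{\eta+1}$ for all $\eta<\xi$, a
contradiction.

Suppose the claim holds for $k$ and fails for $k+1$ at $\xi$ and $a$. So every
step with result less than $z$ has at most $k+1$ arguments greater than $a$. The
set
\[
W\equiv\{c_\eta:\eta\in\Omega_k\cap\xi\}\cap(a,z)
\]
has order type $\xi$. Let $w\in W$. By the induction hypothesis there is a
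sequence of steps, with argument tuples $x^j$ and results less than $w$, in
which $k+1$ arguments exceed $a$ and tend to $w$. The other arguments then lie
in $Y$. Pass to a subsequence in which the law $g$ and the set $I$ of these
$k+1$ places are fixed. Since $Y$ is well ordered and closed, we may also assume
that the other arguments are nondecreasing in $j$ and converge to a tuple $y$
over $Y$.

Let $h$ be the section of $g$ with $s$ in the places $I$ and $y$ in the others.
The results $g(x^j)$ tend to $w$, so $h(w)=w$. The numbers $s_j=\max x^j$ tend
to $w$ from below, and $h(s_j)\geq g(x^j)>s_j$. By (L2),
\[
w=\min\{s:h(s)\leq s\}.
\]
For fixed $g$ and $I$, this minimum is a monotone function of $y$ wherever it
exists. There are finitely many pairs $g,I$, so Fact B gives $\ot(W)<\xi$. This
contradiction proves the claim.

Finally, suppose that some $\xi\in\Omega_\kappa$ is less than $\ot(C)$. Let $a$
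tend to $c_\xi$ in the claim. By compactness and (L1), we obtain $g\in G$ and a
tuple $x$ with $g(x)=c_\xi=\max x$ in which $\kappa+1$ coordinates equal
$c_\xi$. This contradicts the definition of $\kappa$. Hence
$\lambda(G)\leq\ot(C)\leq\min\Omega_\kappa$. The last ordinal is
$\varphi_\kappa(0)$ for $\kappa\geq1$. It is $\omega$ for $\kappa=0$, and then
equality holds because $T$ is infinite. $\square$

\bigskip\emph{Proof of Theorem 2.} Suppose that $\lambda(G)>\omega$. The first
$\omega$ elements of $T$ have a finite supremum $z$, and all of them except $0$
are results of steps. Choose a subsequence of these steps, with a fixed law $g$
and argument tuples $x^j$, in which each argument is either constant or tends to
$z$. Some argument tends to $z$, since the results are distinct. Let $h$ be the
section of $g$ that has $s$ in the places tending to $z$ and keeps the constant
arguments. These constants belong to $T\cap[0,z)$.

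Let $s<z$. For large $j$ all the nonconstant arguments exceed $s$, so
$h(s)\leq g(x^j)<z$. For $s_j=\max x^j$ we have $h(s_j)\geq g(x^j)>s_j>s$, so
$h(s)>s$ by (L2). Thus $s<h(s)<z$ for all $s<z$, and $h$ is not constant on any
interval $(a,z)$. By regularity $h$ is strictly increasing on some $[a,z)$,
where we may take $a$ greater than the constants of $h$.

For $x\in T$, the function $s\mapsto h(s-x)+x$ is the section obtained by adding
$x$ to these constants. The new constants lie in $T$ by (L3) and are less than
$a+x$. So this function makes $[a+x,z+x)$ a trap. Lemma 4 with $k=0$ shows that
$\lambda(G)$ is a value of $\varphi_1$. $\square$

\section{The Spectrum Theorem}

A trap copies everything that enters it, and this is what forces the gap. We
will now construct laws whose sections are locally constant at all the relevant
points outside a prescribed set, so that the amount of copying can be
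controlled.

\bigskip\textbf{Theorem 3.} \emph{(The Spectrum Theorem). An ordinal equals
$\lambda(G)$ for some finite nonempty set $G$ of laws iff it has the form
$\omega^{\omega^\alpha}$ with $\alpha<\varphi_\omega(0)$. Each such ordinal is
attained by a single law.}

\bigskip\emph{Proof.} Let $T=T(G)$. Since $\lambda(G)=\tau(\infty)$, we can
write $\lambda(G)=\omega^\rho$ with $\rho\geq1$. Let $0<\gamma<\rho$, and let
$z$ be the supremum of the first $\omega^\gamma$ elements of $T$. Then $z$ is
finite and $\tau(z)=\omega^\gamma$. Let $t$ be one of these elements and $t'$
its successor in $T$. By (L3), the set $T\cap(z+t,z+t')$ contains the translate
by $t'$ of $T\cap(z+t-t',z)$. So it has order type at least $\omega^\gamma$. The
intervals $(z+t,z+t')$ are disjoint and lie below $2z$, which gives
$\omega^\gamma\cdot\omega^\gamma<\omega^\rho$. Thus $\gamma+\gamma<\rho$
whenever $\gamma<\rho$, and $\rho$ has the form $\omega^\alpha$. Theorem 1 gives
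$\alpha<\varphi_\omega(0)$.

Conversely, let $\Lambda=\omega^{\omega^\alpha}$ with
$\alpha<\varphi_\omega(0)$. The law $x+1$ covers $\alpha=0$, so let
$\alpha\geq1$. Choose $m\geq2$ with $\Lambda\leq\varphi_{m-1}(0)$, and ordinals
$\beta_0,\beta_1,\ldots<\Lambda$ with supremum $\Lambda$. Write $\av(x)$ for the
average of the coordinates of $x\in\R^m$. If $\sigma:\R\to\R$ is nondecreasing
and $1$-Lipschitz with $\sigma(0)>0$, then
\[
g_\sigma(x,y)\equiv y+\sigma(\av(x)-y)\qquad(x\in\R^m,\ y\in\R)
\]
is a law. We will find $\sigma$ with $\lambda(\{g_\sigma\})=\Lambda$.

Call a countable compact subset of a Euclidean space \emph{small} if its
Cantor--Bendixson derivative of order $\omega^\alpha$ is empty. We use the
following standard facts. Small sets are closed under closed subsets, finite
unions and continuous images. They are closed under finite products, since the
rank of a point in a product is the natural sum of the ranks of its coordinates.
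A countable compact set whose accumulation points lie in a small set is small. A
bounded well-ordered set of reals has small closure iff its order type is less
than $\Lambda$.

\medskip\emph{A law that generates enough.} We define a continuous piecewise
linear function $\sigma_0$ with $\sigma_0(s)>s$ and slopes in $[0,1)$. Put
$a_0=0$ and $\sigma_0=1$ on $(-\infty,0]$. Suppose $\sigma_0$ is defined up to
$a_j$. Choose $\theta\in(0,1)$ so close to $1$ that the fixed point $z$ of
\[
\ell(s)\equiv\sigma_0(a_j)+\theta(s-a_j)
\]
exceeds $a_j+1$. Let $T_j\subseteq[a_j,z)$ be the set generated from $a_j$ by
$x\mapsto\ell(\av(x))$. It is well ordered by Fact A. The law $g_\ell$ is
strictly increasing in each argument, and $g_\ell(x,0)=\ell(\av(x))$. So Lemma 3
applies to $T_j$ with $k=m$, $y=0$ and $a=a_j$. It gives
$\ot(T_j)\geq\varphi_{m-1}(0)>\beta_j$.

Let $a_{j+1}=\ell^i(a_j)$, with $i$ so large that $a_{j+1}$ exceeds both $a_j+1$
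and the first $\beta_j$ elements of $T_j$. Let $Q_j$ consist of these $\beta_j$
elements and the points $a_j,\ell(a_j),\ldots,a_{j+1}$. Put $\sigma_0=\ell$ on
$[a_j,a_{j+1}]$. Then $\beta_j\leq\ot(Q_j)<\Lambda$, and every element of $Q_j$
other than $a_j$ equals $\sigma_0(\av(x))$ for a tuple $x$ of smaller elements
of $Q_j$. Define
\[
E\equiv\bigcup_{j\geq0}\{\av(x):x\in(\overline{Q_j})^m\}.
\]
The $j$th set in this union is a small subset of $[a_j,a_{j+1}]$. So $E$ is
closed, countable and unbounded, and each $E\cap[0,b]$ is small. If $\sigma$
agrees with $\sigma_0$ on $E$, then steps with $y=0$ generate all the $Q_j$, and
hence
\begin{equation}
\lambda(\{g_\sigma\})\geq\Lambda.\label{enough}
\end{equation}

\emph{Flattening.} Let $\mathbb{K}$ be a countable subfield of $\R$ containing
the coordinates of the vertices of the graph of $\sigma_0$. Consider the
countably many equations
\begin{equation}
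s=\frac{k}{m}\,\sigma(s)+q\qquad(0\leq k<m,\ q\in\mathbb{K}).\label{eqs}
\end{equation}
For a $1$-Lipschitz $\sigma$, each has exactly one solution. We construct a
nondecreasing $1$-Lipschitz $\sigma$ that agrees with $\sigma_0$ on
$E\cup(-\infty,0]$ and has the following property.

\begin{itemize}
\item[($*$)] If $s$ solves one of the equations (\ref{eqs}), then
$\sigma(s)\in\mathbb{K}$, and either $s\in E$ or $\sigma$ is constant on a
neighborhood of $s$.
\end{itemize}

Enumerate the equations. Suppose $\sigma_i$ is continuous and piecewise linear,
has slopes in $[0,1)$, and has vertices in $\mathbb{K}^2$, finitely many over
each bounded interval. Let $s$ solve the $i$th equation for $\sigma_i$. Then $s$
and $\sigma_i(s)$ lie in $\mathbb{K}$. If $s\in E$, put $\sigma_{i+1}=\sigma_i$.
Otherwise choose a rational $\delta>0$ such that $[s-\delta,s+\delta]$ misses
$E$ and $\sigma_i$ is linear on both halves of this interval. Let $\sigma_{i+1}$
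equal $\sigma_i(s)$ on $[s-\delta',s+\delta']$, equal $\sigma_i$ outside
$(s-\delta,s+\delta)$, and be linear on the two remaining intervals. For a
sufficiently small rational $\delta'>0$ the slopes stay below $1$.

This operation changes no value on $E$. It also changes no value on an interval
where $\sigma_i$ is constant, since a half of $[s-\delta,s+\delta]$ with slope
$0$ is left as it was. Each $q\in\mathbb{K}$ solves an equation with $k=0$, so
the sequence $\sigma_i(q)$ is eventually constant. The functions $\sigma_i$ are
$1$-Lipschitz and $\mathbb{K}$ is dense, so they converge pointwise to a
function $\sigma$. The solution found for the $i$th equation is also its
solution for $\sigma$, and therefore ($*$) holds.

Note that $\sigma\geq1$. Also $\sigma(s)>s$ for all $s$, because $\sigma(s)-s$
is nonincreasing and is positive on the unbounded set $E$.

\medskip\emph{The flattened law generates no more.} Let $T=T(\{g_\sigma\})$ and
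let $C$ be its closure. We first show that $C\subseteq\mathbb{K}$. Otherwise let
$w$ be the least element of $C\setminus\mathbb{K}$. It is the limit of a
nondecreasing, possibly constant, sequence of results of steps. By compactness,
$w=y+\sigma(s)$ with $s=\av(x)-y$, where $y$ and the coordinates of $x$ lie in
$C\cap[0,w]$. Since $\sigma\geq1$ we have $y<w$, so $y\in\mathbb{K}$. Let $k$ be
the number of coordinates of $x$ equal to $w$. If $k=m$ then $s=\sigma(s)$,
which is impossible. The other coordinates lie in $\mathbb{K}$, so $s$ solves
one of the equations (\ref{eqs}). Then $w\in\mathbb{K}$ by ($*$), a
contradiction.

Fix a positive integer $b$, and let $R$ be the set of all $\av(x)-y$ with $y$
and the coordinates of $x$ in $C\cap[0,b]$. This is a compact subset of
$\mathbb{K}\cap[-b,b]$. By ($*$) with $k=0$, the function $\sigma$ is constant
near each point of $R\setminus E$. So every accumulation point of the compact
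set $V\equiv\sigma(R)\cup\{0\}$ lies in $\sigma(E\cap[0,b])$, and $V$ is small.

A step with result at most $b$ adds to its argument $y$ an element of
$\sigma(R)$, and that element is at least $1$. So every element of $T\cap[0,b]$
is a sum of $b$ elements of $V$. These sums form a continuous image of $V^b$,
which is small. Hence $\ot(T\cap[0,b])<\Lambda$ for every $b$. Together with
(\ref{enough}), this gives $\ot(T)=\Lambda$. $\square$

\section{An Application: The Number of Stages Needed to Build Answer Sets}

A program \emph{obeys} $G$ if, in every instance of an advancing rule, the time
of the target is $g(x)$ for some $g\in G$ and some tuple $x$ with entries among
$t(\bp_1),\ldots,t(\bp_n)$. Entries may be repeated. The choice of $g$ and $x$
may depend on the other parameters of the positions, and there is no restriction
on those parameters or on the stationary rules. The programs treated by the
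algorithm of \cite{Brik20} obey $\{x+\Delta t\}$.

\medskip\textbf{The algorithm.} Let $P$ be a program with initial condition $J$.
Let $T$ be a well-ordered set of reals that contains the times of $J$. Suppose
also that $T$ contains the time of the target of every advancing instance whose
positions $\bp_i$ have times in $T$. If $P$ obeys $G$ and the positions in $J$
have time $0$, then $T(G)$ is such a set. Enumerate $T$ as
$\langle t_\xi\rangle_{\xi<\lambda}$.

A block $B$ \emph{holds} at $\bp$ in $N$ if $\bp\in GP_J(N)$,
$B^+\subseteq N(\bp)$ and $B^-\cap N(\bp)=\emptyset$. The \emph{local program}
$L(N,\bq)$ is the ordinary ASP program consisting of

\begin{itemize}
\item the fact $a$, for each advancing instance with head $a$ and target $\bq$
such that every $B_i$ holds at $\bp_i$ in $N$;

\item the rule $a:-\;B_n$, for each stationary instance with head $a$ and target
$\bq$ such that $B_i$ holds at $\bp_i$ in $N$ for all $i<n$.
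\end{itemize}

\noindent We say that $N$ \emph{produces} $\bq$ if there is an instance of the
first kind.

We use Brik's two selectors. An \emph{advancing selector} chooses a subset
$F(N,Z)$ of a set $Z$ of positions. A \emph{stationary selector} is a partial
function that chooses an answer set $D(N,\bq,L)$ of an ordinary program $L$. For
$\xi<\lambda$ define
\begin{align*}
N_\xi&\equiv\bigcup_{\eta<\xi}Y_\eta,\\
Z_\xi&\equiv\{\bq\in J:t(\bq)=t_\xi\}\ \cup\
F(N_\xi,\{\bq:t(\bq)=t_\xi\text{ and }N_\xi\text{ produces }\bq\}),\\
Y_\xi&\equiv\bigcup_{\bq\in Z_\xi}D(N_\xi,\bq,L(N_\xi,\bq))\times\{\bq\}.
\end{align*}
If all these calls to $D$ are defined, the \emph{output} is
$\bigcup_{\xi<\lambda}Y_\xi$. This is the construction of \cite{Brik20}
continued through limit stages. For $T=T(G)$, once positions with times outside
$T$ are discarded, it follows the splitting sequence
$U_\xi=Lit\times\{\bp:t(\bp)<t_\xi\}$ of length $\lambda(G)$. We verify it
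directly from the definition of an answer set.

\bigskip\textbf{Theorem 4.} \emph{For $P$, $J$ and $T$ as above, $M$ is an
answer set of $P$ with initial condition $J$ iff $M$ is the output for some
selectors $F$ and $D$. In particular, $\lambda(G)$ stages suffice if $P$ obeys
$G$ and the positions in $J$ have time $0$.}

\bigskip\emph{Proof.} Let $M\subseteq Lit\times S$ and $\bq\in GP_J(M)$. Suppose
that $M$ and $M^*$ have the same restriction $N$ to times before $t(\bq)$. An
instance with target $\bq$ refers only to $\bq$ and to earlier positions. This
gives two cases.

\begin{itemize}
\item[(i)] If $\bq\notin J$ and $N$ does not produce $\bq$, then
$M^*(\bq)=\emptyset$. Indeed, no advancing instance applies, and a stationary
instance cannot supply the first literal at $\bq$.

\item[(ii)] Otherwise $\bq\in GP_J(M^*)$, and the conditions that define
$M^*(\bq)$ are the rules of the Gelfond--Lifschitz reduct of $L(N,\bq)$ with
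respect to $M(\bq)$. So $M^*(\bq)$ is the least set closed under that reduct.
\end{itemize}

Let $M$ be an answer set. By induction on derivations, its times lie in $T$.
Case (i) cannot occur for $\bq\in GP_J(M)$. So each such $\bq$ is in $J$ or is
produced by the earlier part $N$ of $M$, and $M(\bq)$ is an answer set of
$L(N,\bq)$. Put $F(N,Z)=Z\cap GP_J(M)$, and put $D(N,\bq,L)=M(\bq)$ whenever
this is an answer set of $L$. Induction on $\xi$ shows that $Y_\xi$ is the part
of $M$ at time $t_\xi$.

Conversely, let $M$ be an output. Every position of $M^*$ lies in $GP_J(M)$.
Every $\bq\in GP_J(M)$ lies in some $Z_\xi$, and then $M(\bq)$ is an answer set
of $L(N_\xi,\bq)$. By (ii) and induction on $\xi$, the sets $M$ and $M^*$ agree
at every time $t_\xi$. So $M=M^*$, and each $M(\bq)$ is consistent. $\square$

\bigskip A long set of times does not by itself show that many stages are
needed, since a different program might reach the same conclusions sooner. We
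will now rule this out for programs that involve no guessing.

Call a program \emph{deterministic} if it has no classical negation, the last
block of each stationary rule has empty negative part, and the times of its
positions form a well-ordered set. The order type of that set is its
\emph{number of stages}. All the local programs are then Horn programs. So the
selector $F(N,Z)=Z$ determines a unique output, which we denote by $M(P,J)$.

Let $P$ be deterministic, and let $S_0$ be the set of its positions with time
$0$. A \emph{deterministic rewriting} of $P$ is a deterministic program $P'$
with countably many atoms, rules and positions, the positions including $S_0$,
together with a fixed set $J'$ of its positions. We require that for every pair
$(c,\bp)$ of $P$ there is a pair $(c',\bp')$ of $P'$ such that
\[
(c,\bp)\in M(P,J)\iff(c',\bp')\in M(P',J\cup J')\qquad
\text{for all }J\subseteq S_0.
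\]
The program $P'$ need not obey $G$, and it may treat infinitely many positions
in one stage.

\bigskip\textbf{Theorem 5.} \emph{For every finite nonempty set $G$ of laws
there is a deterministic program $P$ that obeys $G$, has two atoms and finitely
many rules, and has the following properties.}

\begin{enumerate}
\item \emph{Every splitting sequence for $P$ in which each layer involves only
finitely many times has length at least $\lambda(G)$.}

\item \emph{Every deterministic rewriting of $P$ has at least $\lambda(G)$
stages.}
\end{enumerate}

\emph{Proof.} Write $\lambda=\lambda(G)$, which is a countable limit ordinal,
and enumerate $T(G)$ as $\langle t_\xi\rangle_{\xi<\lambda}$. Let
$S=T(G)\times\mathbb{N}$, with time as the first coordinate. Let $O_i$ be the
set of all $i$-tuples of positions with increasing times. For each $i$ from $1$
to the largest arity in $G$, the program has an advancing rule with head $a$,
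with $i$ empty blocks and with constraint set $O_i$. Its algorithm returns all
positions $(g(x),e)$ later than $\bp_i$, where $g\in G$, $e\in\mathbb{N}$, and
$x$ is a tuple over $t(\bp_1),\ldots,t(\bp_i)$. There is also one stationary
rule
\[
b:-\;not\;b;\ B:H,O_2
\]
in which the block $B$ is empty. The function $H$ is chosen below.

For part 1, let $\langle U_\alpha\rangle_{\alpha<\mu}$ be such a sequence. For
$t\in T(G)$ let $\alpha(t)$ be the least $\alpha$ with $(b,(t,0))\in U_\alpha$.
The stationary rule makes $\alpha(t)$ nondecreasing in $t$, and the assumption
on layers makes it finite-to-one. Since $\lambda$ is a limit ordinal, the range
of this map has order type $\lambda$. So $\mu\geq\lambda$.

For part 2, associate with $X\subseteq\mathbb{N}$ the initial condition
\[
J_X\equiv\{(0,0)\}\cup\{(0,e+1):e\in X\}.
\]
By induction on time, $a$ holds in $M(P,J_X)$ at every position of positive
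time. The atom $b$ never holds at time $0$. It holds at a later position $\bq$
iff it fails at some earlier $\bp\in GP_{J_X}(M(P,J_X))$ for which $H(\bp,\bq)$
is true.

Consider infinitary formulas about $X$. The formulas ``$e\in X$'' have rank $0$.
A countable disjunction $\bigvee_i\lnot\psi_i$ has as its rank the least ordinal
above the ranks of all the $\psi_i$. A literal can be written with rank at most
$1$, and a finite clause with rank at most $2$. So an open subset of
$2^{\mathbb{N}}$ is defined by a formula of rank at most $3$. By induction,
every set in the Borel class $\Sigma^0_\xi$ is defined by a formula of rank at
most $2+\xi$. For every countable $\xi\geq1$ we have
$\Sigma^0_{\xi+1}\neq\Sigma^0_\xi$ \cite[Theorem 22.4]{Kechris}. So for each
$1\leq\xi<\lambda$ we can choose a formula of rank less than $\lambda$ that
defines a set outside $\Sigma^0_\xi$.

The chosen formulas have countably many subformulas in all. Give each subformula
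of rank $\rho$ its own position with time $t_{1+\rho}$. Let $H(\bp,\bq)$ be true
in exactly two cases: $\bq$ is the position of ``$e\in X$'' and $\bp=(0,e+1)$,
or $\bq$ is the position of $\bigvee_i\lnot\psi_i$ and $\bp$ is the position of
one of the $\psi_i$. By induction on rank, $b$ holds at the position of a
formula iff $X$ satisfies that formula. Hence the sets
\begin{equation}
\{X:(b,\bp)\in M(P,J_X)\},\qquad\bp\in S,\label{sets}
\end{equation}
do not all lie in $\Sigma^0_\xi$ for any $1\leq\xi<\lambda$.

Now let $P'$ be a deterministic rewriting with $\mu$ stages, and run the
algorithm on $P'$ with initial condition $J_X\cup J'$. We claim that the
conditions $\bq\in Z_\eta$ and $(c,\bq)\in Y_\eta$ define
$\Sigma^0_{1+\eta}$ sets of $X$. The first holds iff $\bq$ is initial or some
advancing instance produces it. The second holds iff the first does and $c$ has
a finite derivation from the local program. There are countably many instances.
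So both conditions are countable disjunctions of finite conjunctions of clopen
conditions, conditions from earlier stages, and negations of the latter. The
claim follows by induction on $\eta$.

Thus all the sets (\ref{sets}) lie in $\Sigma^0_{1+\mu}$. It follows that
$1+\mu\geq\lambda$, and so $\mu\geq\lambda$. $\square$

\bigskip The proof uses the freedom of \cite{Brik20} to take an arbitrary
function as a boolean algorithm. We do not claim that $H$ is computable.

\section{Conclusion}

For programs that start at time $0$ and obey a finite set $G$ of laws, the
worst-case number of stages is exactly $\lambda(G)$, in the sense of Theorems 4
and 5. For strict laws, Brik's bound of $\omega$ stages survives precisely when
every law has index $0$, and otherwise the exact bound is $\varphi_\kappa(0)$.
For regular laws no bound strictly between $\omega$ and $\varepsilon_0$ occurs,
and by Theorem 1 these are the only two values when the laws have at most two
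arguments. For arbitrary laws every ordinal $\omega^{\omega^\alpha}$ below
$\varphi_\omega(0)$ occurs. We have not determined whether regular laws that are
not strict can give an $\varepsilon$-number other than the ordinals
$\varphi_k(0)$.

\end{document}
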